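\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\newcommand{\pav}{\operatorname{sc}}

\begin{document}
\title{Justified Representation at the Droop Quota:\\ A Shorter Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Justified Representation at the Droop Quota}
\institute{}
\maketitle

\begin{abstract}
Casey and Elkind~\cite{CE} showed that the seven standard axioms of justified
representation remain satisfiable when the Hare quota is lowered to the Droop
quota. Their result consists of seven guarantees for specific rules, and we give
a short, self-contained proof of all of them. The gain over earlier proofs lies
in the longest part, which concerns Full Proportional Justified Representation
(FPJR). For the Method of Equal Shares and Exact Equal Shares, one inequality
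about a single voter yields both EJR+ and FPJR, under either quota with the
corresponding budget. This removes an induction and an extremal problem for sums
of reciprocals. For priceable committees of size $k$, and for the Droop Monroe
rules when $k+1$ divides the number of voters, one covering argument yields both
Droop-FPJR and Droop-PJR+. For local search PAV, the Greedy Justified Candidate
Rule and the Greedy Cohesive Rule we use known arguments. The definition of the
last rule needs a small correction, without which its guarantee fails.
\end{abstract}

\section{Introduction}
In approval-based multiwinner voting, $n$ voters report the candidates they
approve, and $k$ candidates are to be elected. Justified Representation (JR) and
its relatives PJR, EJR, FPJR, FJR, PJR+ and EJR+~\cite{JR,PJR,FPJR,FJR,BP} protect
groups of voters who have similar ballots and are numerous enough to claim some
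number $t$ of seats. Under the {\em Hare quota} such a claim takes at least
$t\cdot\frac nk$ voters. Under the {\em Droop quota} any number above
$t\cdot\frac{n}{k+1}$ suffices, so the axioms become stronger.

The main result of Casey and Elkind~\cite{CE} is that the familiar proportional
rules, suitably adjusted, meet the stronger axioms. They prove it in seven parts,
listed in Table~\ref{tbl}. Short arguments are now available for several parts,
but the treatment of FPJR remains laborious. Its hardest case, that of the equal
shares rules, needed a new proof even for the Hare quota. That proof ranks
candidates by support, follows the rule by induction, and bounds a sum of
reciprocals by shifting mass between integer variables until an extremal
configuration is reached. Our aim is to dispense with this machinery.

\subsection{Our Contribution}
We prove all seven parts, citing no result in the proofs. Our
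Theorems~\ref{thm:pav}--\ref{thm:gcr} are numbered like their counterparts in the
August 2025 version of~\cite{CE}. There are two simplifications.

The principal one concerns the Method of Equal Shares (MES) and Exact Equal Shares
(EES). Given a dissatisfied group, we consider just one unelected candidate and
the first member of the group who runs short of money (Lemma~\ref{lem:short}).
EJR+ is immediate from the resulting inequality. FPJR follows from the same
inequality by counting approvals (Theorem~\ref{thm:mes-fpjr}). Lemmas 4, 5 and 6
of~\cite{CE} become unnecessary, as does the separate analysis for EJR+.

The second is that one covering lemma (Lemma~\ref{lem:cover}) handles the Monroe
rules and priceable committees together. It removes the case distinction on the
price and the auxiliary product inequality. It also shows that both Droop Monroe
rules satisfy Droop-PJR+ when $k+1$ divides $n$, which Table~1 of~\cite{CE} leaves
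open.

We claim no gain for Theorems~\ref{thm:pav}, \ref{thm:gjcr} and~\ref{thm:gcr}
taken on their own. In particular, our proof for local search PAV is much shorter
than the one in~\cite{CE}, but it only matches the later proof of
Casey~\cite{Casey}. In Theorem~\ref{thm:gcr} we let the Greedy Cohesive Rule use
proposals that contain previously elected candidates. The definition printed
in~\cite{CE} forbids this, and Appendix~\ref{app} shows that the guarantee is then
false.

\begin{table}[ht]
\caption{The seven parts of the main result of~\cite{CE}, and the lemmas of the
present paper on which each part depends.}\label{tbl}
\centering
\begin{tabularx}{\textwidth}{@{}l@{\quad}X@{\quad}l@{\quad}l@{}}
\toprule
Th. & Rule & Guarantee & Lemmas\\
\midrule
1 & $\frac1{k^2}$-lsPAV & Droop-EJR+, polynomial time & \ref{lem:round}\\
2 & Droop GJCR & Droop-EJR+, exactly $k$ winners & none\\
3 & Droop MES/EES & Droop-EJR+, at most $k$ winners
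  & \ref{lem:round}, \ref{lem:short}\\
4 & Droop Monroe and Droop Greedy Monroe, if $k+1$ divides $n$ & Droop-FPJR
  & \ref{lem:cover}\\
5 & Priceable committees of size $k$ & Droop-FPJR & \ref{lem:cover}\\
6 & Hare (resp., Droop) MES/EES & Hare-FPJR (resp., Droop-FPJR)
  & \ref{lem:round}, \ref{lem:short}\\
7 & Droop GCR (corrected definition) & Droop-FJR, exactly $k$ winners & none\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}
The swap argument for PAV is due to Aziz et al.~\cite{JR,ls}, and
Janson~\cite{Janson} showed that PAV satisfies Droop-EJR. The quantitative bound
that we use appears in Halpern et al.~\cite[Lemma~3.6]{HKPTW}.
Casey~\cite[Proposition~2]{Casey} proves it by examining a committee with $k+1$
members and deduces Theorem~\ref{thm:pav}; see also Neoh and
Teh~\cite[Lemma~2.2]{NT}. The arguments for Theorems~\ref{thm:gjcr}
and~\ref{thm:gcr} are those of Brill and Peters~\cite{BP} and Peters et
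al.~\cite{FJR}, which were carried over to the Droop quota in~\cite{CE}.

Looking at the first voter to run short of money goes back to Peters and
Skowron~\cite{MES}. The inequality in Lemma~\ref{lem:short} is a slight weakening
of Skowron's {\em strong EJR+}, an axiom that he proves for MES~\cite{Skowron};
Baychkov~\cite[Definition~2]{Baychkov} states its approval form. We prove the
weaker inequality for MES and EES at once. The step that we believe to be new is
the deduction of FPJR from it.

FPJR was introduced by Kalayc{\i} et al.~\cite{FPJR}, who proved its Hare version
for priceable committees of size $k$ and, when $k$ divides $n$, for the Monroe
rules. Lemma~\ref{lem:cover} is a weighted form of the pigeonhole step
in~\cite[Theorem~4]{CE}, and is close to the link between priceability and the
sub-core found by Munagala et al.~\cite{MSW}. The exchange argument for the Monroe
rule comes from S\'anchez-Fern\'andez et al.~\cite{PJR}.

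Stronger axioms have since been shown to be satisfiable at the Droop quota. These
include Teh's FJR+ (see the accounts in~\cite{Casey,NT}) and the core+ of Becker
et al.~\cite{BGP}. Those results use new rules, whereas Table~\ref{tbl} concerns
the established ones.

\section{Preliminaries}
An {\em election} consists of a finite set $C$ of candidates, a set $N$ of
$n\ge1$ voters with ballots $A_i\subseteq C$, and a target size $k$ with
$1\le k\le|C|$. An {\em outcome} is a set $W\subseteq C$ of at most $k$
{\em winners}, and a {\em group} is a non-empty set $S\subseteq N$. We write
$N_c=\{i\in N:c\in A_i\}$ for the supporters of $c$, and
$W_S=W\cap\bigcup_{i\in S}A_i$ for the winners with a supporter in $S$. Throughout,
\[
q=\frac{n}{k+1}\qquad\text{and}\qquad q^+=\frac{n+1/k}{k+1}.
\]
Each rule is defined where it is analyzed, and all guarantees hold however ties
are broken.

\subsection{Representation Axioms}
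It is convenient to phrase the axioms as upper bounds on the size of a
dissatisfied group.

\begin{definition}[Objections]
Fix an outcome $W$, a group $S$ and a {\em level} $\ell\in[k]$.
\begin{itemize}
\item If $S\subseteq N_c$ for some $c\notin W$, and $|A_i\cap W|<\ell$ for all
$i\in S$, then $S$ has an {\em EJR+ objection} of {\em cost} $t=\ell$. It is a
{\em PJR+ objection} if also $|W_S|<\ell$.
\item If $T\subseteq C$ satisfies $|A_i\cap T|\ge\ell>|A_i\cap W|$ for all
$i\in S$, then $S$ has an {\em FJR objection} with {\em proposal} $T$ and
{\em cost} $t=|T|$. It is an {\em FPJR objection} if also $|W_S|<\ell$.
\end{itemize}
\end{definition}

\begin{definition}[Axioms~\cite{BP,FJR,FPJR,CE}]
Let X be EJR+, PJR+, FJR or FPJR. An outcome provides {\em Hare-X} (resp.,
{\em Droop-X}) if every group $S$ with an X objection of cost $t$ has
$|S|<t\cdot\frac nk$ (resp., $|S|\le tq$). A rule satisfies an axiom if all its
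outcomes provide it.
\end{definition}

Every objection has $t\ge\ell$. The remaining axioms JR, PJR and EJR concern groups
that jointly approve $\ell$ candidates. If each member of such a group approves
fewer than $\ell$ winners, then one of those $\ell$ candidates is unelected. Hence
EJR+ implies all three under either quota, and we need not treat them separately.

The following rounding step is from~\cite{CE}; see also~\cite[Remark~1]{Casey}.

\begin{lemma}\label{lem:round}
If $S$ is a group, $t$ is a positive integer and $|S|<tq^+$, then $|S|\le tq$.
\end{lemma}
\begin{proof}
If $t>k$, then $tq\ge n\ge|S|$. Otherwise $(k+1)|S|<tn+t/k\le tn+1$, so
$(k+1)|S|\le tn$ by integrality. \qed
\end{proof}

\section{Extended Justified Representation(+)}
We begin with the three guarantees for Droop-EJR+. The lemma behind the third
will be used again for FPJR.

\subsection{Local Search PAV}
The {\em PAV score} of a set $U\subseteq C$ is
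$\pav(U)=\sum_{i\in N}\sum_{j=1}^{|A_i\cap U|}\frac1j$.

\begin{definition}[$\varepsilon$-lsPAV~\cite{ls}]
Begin with any set $W$ of $k$ candidates. While some exchange of a member for a
non-member raises $\pav(W)$ by at least $\varepsilon$, perform one. Return $W$.
\end{definition}

\begin{theorem}\label{thm:pav}
The rule $\frac1{k^2}$-lsPAV runs in polynomial time, and its outcomes provide
Droop-EJR+.
\end{theorem}
\begin{proof}
Scores of size-$k$ sets are non-negative multiples of $1/k!$ and are
$O(n\log(k+1))$. So there are $O(nk^2\log(k+1))$ exchanges, each found by
evaluating at most $k|C|$ scores of polynomial bit length.

Let $S\subseteq N_c$ have an EJR+ objection of level $\ell$ to the outcome $W$,
where $c\notin W$, and put $U=W\cup\{c\}$. Let every voter split one dollar evenly
among the members of $U$ that she approves, if there are any. Then $d\in U$
receives exactly $m(d)=\pav(U)-\pav(U\setminus\{d\})$, and $m(c)\ge|S|/\ell$.
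Replacing $w\in W$ by $c$ changes the score by $m(c)-m(w)$, so
$m(w)>m(c)-1/k^2$ for all $k$ winners. Hence
\[
n\ \ge\ \sum_{d\in U}m(d)\ >\ (k+1)\frac{|S|}{\ell}-\frac1k .
\]
This says that $|S|<\ell q^+$, and Lemma~\ref{lem:round} applies. \qed
\end{proof}

A size-$k$ set of maximum score admits no improving exchange, so PAV itself also
satisfies Droop-EJR+.

\subsection{Greedy Justified Candidate Rule}
\begin{definition}[Droop GJCR~\cite{BP,CE}]
Begin with $W=\varnothing$ and take the levels $\ell=k,\dots,1$ in turn. While
there are $c\notin W$ and $S\subseteq N_c$ with $|S|>\ell q$ and
$|A_i\cap W|<\ell$ for all $i\in S$, add one such $c$ to $W$. After the last
level, fill any empty seats arbitrarily.
\end{definition}

\begin{theorem}\label{thm:gjcr}
Every output of Droop GJCR has exactly $k$ members and provides Droop-EJR+.
\end{theorem}
\begin{proof}
When $c$ is added at level $\ell$, let each member of $S$ pay $1/\ell$, so that
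$c$ collects more than $q$. A voter whose last payment is at level $\ell$ makes at
most $\ell$ payments, none above $1/\ell$. Thus at most $n=(k+1)q$ is paid in
total, and the loop adds at most $k$ candidates.

An EJR+ objection to the outcome is also an objection to each of its subsets. One
with level $\ell$ and $|S|>\ell q$ would therefore have kept the rule from leaving
level $\ell$. \qed
\end{proof}

\subsection{Equal Shares Rules}
We fix the budgets at one dollar and treat the price as a parameter.

\begin{definition}[MES~\cite{MES} and EES~\cite{EES} at price $p>0$]
Begin with $W=\varnothing$ and balances $b_i=1$. In MES, a candidate $c\notin W$
is {\em $\rho$-affordable} if $\sum_{i\in N_c}\min\{b_i,\rho\}=p$, and buying it
costs each $i\in N_c$ the amount $\min\{b_i,\rho\}$. In EES, it is
{\em $\rho$-affordable} if some $X\subseteq N_c$ has $\rho|X|=p$ and $b_i\ge\rho$
for all $i\in X$, and buying it costs each member of $X$ the amount $\rho$. In
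each round the rule buys a candidate that is $\rho$-affordable for the least
possible $\rho$ and adds it to $W$. It stops when no candidate is affordable.
\end{definition}

Hare MES/EES use $p=\frac nk$. Droop MES/EES are defined in~\cite{CE} with price
$\frac nk$ and budget $\frac{(k+1)n}{kn+1}$; dividing both by the budget gives
$p=q^+$. Both rules have the following property.
\begin{itemize}
\item[$(*)$] If $x\ge1$ supporters of a candidate that has not been bought each
hold at least $p/x$, then there is another round, and nobody pays more than $p/x$
in it.
\end{itemize}
Indeed, that candidate is $\rho$-affordable for some $\rho\le p/x$.

\begin{lemma}\label{lem:short}
Let $W$ be an output of MES or EES at price $p$, let $S$ be a group, and write
$x_d=|S\cap N_d|$ for $d\in C$. If $c\notin W$ and $x=x_c\ge1$, then some $i\in S$
satisfies
\begin{equation}\label{eq:short}
1\ <\ \frac px+\sum_{w\in A_i\cap W}\frac{p}{\max\{x,x_w\}}.
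\end{equation}
\end{lemma}
\begin{proof}
As long as all members of $S$ hold at least $p/x$, property $(*)$ for $c$ shows
that the rule buys another candidate $w$. Nobody pays more than
$p/\max\{x,x_w\}$ for it: apply $(*)$ to $w$ if $x_w>x$, and to $c$ otherwise.
Since the rule stops, there is a first moment, possibly the start, at which some
$i\in S$ holds less than $p/x$. Her dollar is the sum of this balance and her
payments so far, which gives~\eqref{eq:short}. \qed
\end{proof}

\begin{theorem}\label{thm:mes-ejr}
Every output of Droop MES/EES has at most $k$ members and provides Droop-EJR+.
\end{theorem}
\begin{proof}
The size bound holds because $(k+1)q^+>n$. For an EJR+ objection of level $\ell$
we have $x=|S|$, and the right side of~\eqref{eq:short} has at most $\ell$ terms,
each equal to $q^+/|S|$. So $|S|<\ell q^+$, and Lemma~\ref{lem:round} applies.
\qed
\end{proof}

\section{Full Proportional Justified Representation}
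The Monroe rules and priceable committees are both handled through payments in
which winners may receive less than the full price.

\begin{definition}[Partial price system]
A {\em partial price system} for $W$ with price $p>0$ lets each voter $i$
distribute at most one dollar over $A_i\cap W$, leaving her a balance $b_i\ge0$,
so that every winner receives at most $p$ and $\sum_{i\in N_c}b_i\le p$ for every
$c\notin W$.
\end{definition}

\begin{lemma}\label{lem:cover}
If $W$ has a partial price system with price $p$, then every group $S$ with an
FPJR or PJR+ objection of cost $t$ has $|S|\le tp$.
\end{lemma}
\begin{proof}
Let $r=|W_S|<\ell\le t$. We claim that some set $H$ of at most $t-r$ unelected
candidates meets every ballot in $S$. For PJR+, take $H=\{c\}$. For FPJR, delete
$r$ candidates from the proposal $T$, including all of $T\cap W_S$. What remains
meets every ballot in $S$, because $r<\ell$. Let $H$ consist of its members that
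have a supporter in $S$; these lie outside $W_S$, and hence outside $W$. As $S$
pays only for $W_S$,
\[
|S|-rp\ \le\ \sum_{i\in S}b_i\ \le\ \sum_{d\in H}\sum_{i\in N_d}b_i\ \le\ (t-r)p .
\]
Adding $rp$ completes the proof. \qed
\end{proof}

\subsection{Monroe Rules}
Here we assume that $k+1$ divides $n$, so that $q$ is an integer.

\begin{definition}[Droop Monroe rules~\cite{Monroe,PJR,CE}]
An {\em assignment} for a size-$k$ set $W$ gives each winner its own $q$ voters
and leaves the other $q$ voters unassigned. A voter is {\em satisfied} if she is
assigned to a winner she approves. {\em Droop Monroe} picks $W$ and an assignment
with the most satisfied voters. {\em Droop Greedy Monroe} has $k$ rounds. Each
round elects a new candidate with the most unassigned supporters and gives it $q$
unassigned voters, taking its supporters first.
\end{definition}

\begin{theorem}\label{thm:monroe}
If $k+1$ divides $n$, then both Droop Monroe rules satisfy Droop-FPJR and
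Droop-PJR+.
\end{theorem}
\begin{proof}
Let each satisfied voter pay her dollar to her winner. By Lemma~\ref{lem:cover}
with $p=q$, it suffices to show that the set $X$ of unsatisfied supporters of any
$c\notin W$ has size at most $q$. Suppose that $|X|>q$. Then some member of $X$ is
assigned to a winner $w$, which therefore has fewer than $q$ satisfied voters.

For Droop Monroe, replace $w$ by $c$ and give $c$ any $q$ members of $X$. Keep the
satisfied voters of the other winners where they are, and complete the assignment
arbitrarily. More voters are now satisfied, a contradiction.

For Droop Greedy Monroe, take the earliest such $w$. At the start of its round all
of $X$ was unassigned, so $c$, and hence $w$, had more than $q$ unassigned
supporters. Thus all $q$ voters of $w$ are satisfied, a contradiction. \qed
\end{proof}

\subsection{Priceable Rules}
\begin{definition}[Priceability~\cite{MES}]
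A set $W$ is {\em priceable} if it has a partial price system in which every
winner receives exactly the price $p$.
\end{definition}

\begin{theorem}\label{thm:price}
If $W$ is priceable and $|W|=k$, then $W$ provides Droop-FPJR and Droop-PJR+.
\end{theorem}
\begin{proof}
Let $S$ have an FPJR or PJR+ objection of cost $t$, and let $r=|W_S|\le t-1$.
Lemma~\ref{lem:cover} gives $p\ge|S|/t$. The $k-r$ winners outside $W_S$ are paid
for by voters outside $S$, so
\[
n\ \ge\ |S|+(k-r)p\ \ge\ (t+k-r)\frac{|S|}{t}\ \ge\ (k+1)\frac{|S|}{t}.
\]
Hence $|S|\le tq$. \qed
\end{proof}

\subsection{Equal Shares Rules}
Theorem~\ref{thm:price} does not cover MES and EES, which may leave seats empty.
Moreover, EES may stop while the supporters of an unelected candidate jointly hold
more than its price. We therefore return to Lemma~\ref{lem:short} and apply it to
the most popular unelected candidate in the proposal. If that candidate has little
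support in the group, then the elected part of the proposal has correspondingly
more, and so it was cheap.

\begin{theorem}\label{thm:mes-fpjr}
Let $W$ be an output of MES or EES at price $p$. Every group $S$ with an FPJR
objection of cost $t$ has $|S|<tp$. Consequently, the Hare versions of these rules
satisfy Hare-FPJR, and the Droop versions satisfy Droop-FPJR.
\end{theorem}
\begin{proof}
Let the objection have level $\ell$ and proposal $T$, and write $s=|S|$ and
$x_d=|S\cap N_d|$. Every member of $S$ approves a candidate in $T\setminus W$.
Choose $c\in T\setminus W$ so that $x=x_c\ge1$ is largest, and let
$e_d=\max\{x_d-x,0\}$ be the {\em excess} of a candidate $d$. By the choice of
$c$, the members of $T$ with positive excess lie in $W_S$. Counting the approvals
from $S$ to $T$ gives
\begin{equation}\label{eq:count}
\ell s\ \le\ \sum_{d\in T}x_d\ \le\ tx+\sum_{w\in W_S}e_w .
\end{equation}
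Now multiply~\eqref{eq:short} by $x/p$ and extend its sum from $A_i\cap W$ to
$W_S$. Using $\max\{x,x_w\}=x+e_w\le s$ and $1+|W_S|\le\ell$, and
then~\eqref{eq:count}, we obtain
\[
\frac xp\ <\ 1+\sum_{w\in W_S}\Bigl(1-\frac{e_w}{x+e_w}\Bigr)
\ \le\ \ell-\frac1s\sum_{w\in W_S}e_w\ \le\ \frac{tx}{s}.
\]
Thus $s<tp$. For $p=\frac nk$ this is Hare-FPJR, and for $p=q^+$ it gives
Droop-FPJR by Lemma~\ref{lem:round}. \qed
\end{proof}

The proof uses nothing about $W$ beyond~\eqref{eq:short}. It therefore also shows
that Skowron's strong EJR+ implies Hare-FPJR.

\section{Full Justified Representation}
The last guarantee concerns the Greedy Cohesive Rule.

\begin{definition}[Droop GCR, after~\cite{FJR,CE}]\label{def:gcr}
Begin with $W=\varnothing$ and all voters active. A triple $(\ell,T,S)$ with
$\ell\in[k]$ and $T\subseteq C$ is {\em eligible} if $S$ consists of more than
$|T|q$ active voters, each approving at least $\ell$ members of $T$. While
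eligible triples exist, take one with the largest $\ell$, breaking ties towards
smaller $|T|$; add $T$ to $W$ and deactivate $S$. Finally, fill any empty seats
arbitrarily.
\end{definition}

The definition in~\cite{CE} requires $T\subseteq C\setminus W$. However, the proof
there, like the one below, needs a triple to remain eligible after part of $T$ has
been elected.

\begin{theorem}\label{thm:gcr}
Every output of Droop GCR (Definition~\ref{def:gcr}) has exactly $k$ members and
provides Droop-FJR.
\end{theorem}
\begin{proof}
The loop deactivates more than $q$ voters per added candidate, so it adds at most
$k$ candidates. Suppose that $S$ has an FJR objection with level $\ell$, proposal
$T$ and $|S|>|T|q$. The triple $(\ell,T,S)$ is eligible while all of $S$ is
active, so some round deactivates a member of $S$. The first such round has level
at least $\ell$. That member therefore approves at least $\ell$ winners, a
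contradiction. \qed
\end{proof}

\section{Conclusions and Future Work}
The seven guarantees follow from a rounding step, two short lemmas about payments
and direct counting. In particular, FPJR for the equal shares rules requires no
analysis of their execution beyond the inequality that gives EJR+. It would be
interesting to know which other natural rules satisfy~\eqref{eq:short}, since each
of them would inherit both axioms at the corresponding quota.

\appendix
\section{A Negative Result}\label{app}
The following example explains why Definition~\ref{def:gcr} lets $T$ meet $W$.

\begin{proposition}
If eligible triples must have $T\subseteq C\setminus W$, then for some way of
breaking ties and filling empty seats, Droop GCR violates Droop-FJR.
\end{proposition}
\begin{proof}
Let $n=7$ and $k=6$, so that $q=1$ and eligible triples have $|S|>|T|\ge\ell$. Take
$C=\{a,b,c,e,f,z_1,z_2,z_3\}$ and
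\[
A_1=\{a,b\},\quad A_2=\{a,c\},\quad A_3=A_4=\{b,c,e\},\quad A_5=A_6=A_7=\{a,f\}.
\]
Only two voters approve three candidates, so no triple with $\ell\ge3$ is
eligible, and the rule may start with $(2,\{a,f\},\{5,6,7\})$. Now only two active
voters approve at least two unelected candidates, so the rule may continue with
$(1,\{e\},\{3,4\})$. Voters $1$ and $2$ share no unelected candidate, so the loop
ends, and the rule may return $W=\{a,e,f,z_1,z_2,z_3\}$. Each member of
$S=\{1,2,3,4\}$ approves one winner but two members of $T=\{a,b,c\}$, and
$|S|=4>3=|T|q$. \qed
\end{proof}

\end{document}
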